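\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ab}{\bar{\alpha}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{A Short Proof of Mean-field Concentration\\ for Opinion Dynamics in Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a standard model of opinion formation, each agent repeatedly mixes its initial opinion with the average opinion of its neighbors. Guti\'errez-Ram\'irez, Salas and Verdugo proved that on an Erd\H{o}s-R\'enyi graph with $p\gg\log(n)/n$, the expected stable opinion approaches the stable opinion of the mean-field dynamics in the $\ell_\infty$-norm. They obtained this from a theorem on analytic functions of the random influence matrix.

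We prove that theorem in about one page, using Jensen's inequality and the fact that the rows of a transition matrix sum to one. The proof bounds the error by $O(1/(np))$, so it only requires $np\to\infty$. It also applies to directed graphs and to unequal edge probabilities. For sparse undirected graphs we give a matching lower bound, which determines when the approximation holds in the $\ell_\rho$-norm.
\end{abstract}

\section{Introduction}

Repeated averaging is one of the oldest mathematical descriptions of social influence \cite{DeGroot,FJ}. In the version studied by Ghaderi and Srikant \cite{GS}, the agents are the nodes of a graph $G$, and each of them stays partly attached to its initial opinion. The opinions converge to a stable vector $x(G,\infty)$, which solves a linear system whose matrix depends on $G$.

A planner who knows only the distribution of $G$ is interested in $\E(x(G,\infty))$, and hence in the expectation of a matrix inverse. It is much cheaper to take the expectation first and then invert once, which yields the \emph{mean-field} stable opinion $\bar x(\infty)$. Guti\'errez-Ram\'irez, Salas and Verdugo \cite{GSV} justified this exchange for Erd\H{o}s-R\'enyi graphs above the connectivity threshold. They expand matrix powers as sums over sequences of nodes and estimate the contribution of every type of sequence. Most of the effort goes into handling repeated nodes and the dependence between degrees. This note gives a positive answer to the following question: \emph{Is there a proof in which neither of these has to be analyzed?}

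\subsection{Contribution and Results}

Let $H$ be the influence matrix of the dynamics and $\|\cdot\|_*$ the maximum absolute row sum. The main theorem of \cite{GSV} (Theorem 4.1 there) says that
\[
\|\E(\phi(H))-\phi(\E(H))\|_*\to0\qquad\text{when } p\gg\log(n)/n,
\]
for every power series $\phi$ whose radius of convergence exceeds the uniform bound $\ab$ on the row sums of $H$. We show that this norm is at most a constant over $np$, for all $n$ and $p$ (Theorem~\ref{thm:matrix}). The result on stable opinions follows at once (Theorem~\ref{thm:opinions}).

The idea is that $\E(H^k)$ and $\E(H)^k$ are averages of the same bounded weights under two probability distributions on sequences of nodes. Two probability distributions are close as soon as they have a common lower bound of total mass nearly one. Jensen's inequality gives such a bound on the sequences without repetitions, and it does not require the degrees to be independent. The remaining sequences are never examined. In this way we dispense with the four lemmas on negative binomial moments \cite[Lemmas 4.2--4.5]{GSV}, the formula of Chao and Strawderman \cite{CS}, the case analysis for repeated and isolated nodes \cite[Proposition 4.6]{GSV}, and the truncation of the power series.

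The whole proof is in Section~\ref{sec:main}. Section~\ref{sec:ext} contains further results that the proof does not need. For directed graphs, we obtain the $\ell_\rho$-approximation of \cite[Theorem 5.5]{GSV} with $p\ge\log(n)/n$ in place of $p\gg\log(n)^2/n$ (Theorem~\ref{thm:directed}). We then answer two questions from \cite[Section 6]{GSV}. For undirected graphs, the $\ell_\rho$-approximation requires $np\gg n^{1/\rho}$ (Theorem~\ref{thm:threshold}), and the matrix theorem extends to non-homogeneous random graphs (Theorem~\ref{thm:inhom}).

\subsection{Related Work}

The closest work is \cite{GSV}, which contains the only earlier proof of the theorem that we know of. The expansion over sequences of nodes, the special role of those without repetitions, and the use of independent rows in the directed model all come from that paper. The other device we use is familiar from the study of mixing times: to control a total variation distance, it is enough to bound probabilities from below along a family of convenient paths. See, e.g., Bordenave, Caputo and Salez \cite[Section 6.1]{BCS}. That paper and Ben-Hamou and Salez \cite{BS} also compare a random walk, averaged over the graph, with an independent sequence, by a coupling in the configuration model.

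Several papers study related approximations. Xing and Johansson \cite{XJ} and Wang, Xing and Johansson \cite{WXJ} use matrix concentration inequalities to obtain high-probability bounds for gossip and Friedkin-Johnsen dynamics, respectively. Andreou and Olvera-Cravioto \cite{AO} show, for a related process on directed stochastic block models, that a diverging average degree suffices for a mean-field limit; below the connectivity threshold they use a coupling with a branching process. These works also control fluctuations, whereas \cite{GSV} and this note concern expectations. For spatial autoregressions on sparse graphons, Li and Lunde \cite[Proposition 2.15]{LL} bound the bias of the mean response by the inverse average degree, up to a logarithm and a lower-order term.

\section{Notation and Preliminaries}

Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $f\gg g$ if $f(n)/g(n)\to\infty$. For $M\in\R^{n\times n}$, let
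\[
\|M\|_*=\max_{i\in[n]}\sum_{j=1}^n|M_{ij}|.
\]
This is the operator norm for $\ell_\infty$. Hence $\phi(M)=\sum_{k\ge0}b_kM^k$ converges absolutely whenever $\|M\|_*$ is smaller than the radius of convergence of $\phi(z)=\sum_{k\ge0}b_kz^k$.

\paragraph{Graphs notation.} All graphs have node set $[n]$ and no loops or multiple edges. In a directed graph, the edge $ij$ goes from $i$ to $j$, and $\deg(i)$ is the out-degree of $i$. The \emph{transition matrix} $P=P(G)$ is given by
\[
P_{ij}=\begin{cases}
1/\deg(i)&\text{if $ij$ is an edge of $G$},\\
1&\text{if $i=j$ and $\deg(i)=0$},\\
0&\text{otherwise.}
\end{cases}
\]
It is \emph{stochastic}: its entries are nonnegative and each row sums to one. Following \cite{GSV}, we call any sequence $c=(c_0,\dots,c_k)$ of nodes a \emph{trail} of size $k$, whether or not consecutive nodes are adjacent. A trail is \emph{simple} if its $k+1$ nodes are distinct.

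\subsection{Random Graph Models}

Let $p=p(n)\in(0,1)$. In $\mathbb G(n,p)$, each unordered pair of distinct nodes is an edge with probability $p$, independently of the other pairs. The directed model $\mathbb D(n,p)$ is defined in the same way with ordered pairs. In both models expectations are finite sums, so they commute with convergent series. Note that $\E(P)$ is stochastic too.

\section{Opinion Dynamics and Main Result}

Agent $i$ has a deterministic initial opinion $x_i(0)\in[0,1]$ and gives a deterministic weight $\alpha_i\ge0$ to its neighbors. We work under the hypothesis of \cite{GSV}.

\begin{assumption}\label{ass}
All the weights satisfy $\alpha_i\le\ab$, for a constant $\ab\in(0,1)$ independent of $n$.
\end{assumption}

Set $H=\operatorname{diag}(\alpha_1,\dots,\alpha_n)P$ and $B=\operatorname{diag}(1-\alpha_1,\dots,1-\alpha_n)$. Starting from $x(0)$, the opinions evolve by $x(G,t+1)=Hx(G,t)+Bx(0)$. Since $\|H\|_*\le\ab<1$, they converge to
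\[
x(G,\infty)=(I-H)^{-1}Bx(0).
\]

\subsection{Mean-Field Dynamics}

The mean-field dynamics is the recursion $\bar x(t+1)=\E(H)\bar x(t)+Bx(0)$ with $\bar x(0)=x(0)$. As $\|\E(H)\|_*\le\ab$, its limit is
\[
\bar x(\infty)=(I-\E(H))^{-1}Bx(0).
\]

\subsection{Statement of the Approximation Result}

Let $K=\sum_{k\ge1}k^2\ab^k=\ab(1+\ab)/(1-\ab)^3$. The next statement contains Theorems 3.5 and 5.2 of \cite{GSV}.

\begin{theorem}\label{thm:opinions}
Under Assumption~\ref{ass}, for $G\sim\mathbb G(n,p)$ or $G\sim\mathbb D(n,p)$,
\[
\|\E(x(G,\infty))-\bar x(\infty)\|_\infty\le\frac{6K}{np}.
\]
\end{theorem}

Since $\|Bx(0)\|_\infty\le1$, this follows from Theorem~\ref{thm:matrix} below with $\phi(z)=1/(1-z)$.

\section{Mean-Field Approximation for Analytic Matrix Functions}\label{sec:main}

Let $\phi(z)=\sum_{k\ge0}b_kz^k$ have radius of convergence larger than $\ab$. Then the constant
\[
K_\phi=\sum_{k\ge1}k^2|b_k|\ab^k
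\]
is finite, and it depends on neither $n$ nor $p$.

\begin{theorem}\label{thm:matrix}
Under Assumption~\ref{ass}, for $G\sim\mathbb G(n,p)$ or $G\sim\mathbb D(n,p)$,
\[
\|\E(\phi(H))-\phi(\E(H))\|_*\le\frac{6K_\phi}{np}.
\]
The left-hand side therefore tends to zero if $np\to\infty$, and in particular if $p\gg\log(n)/n$.
\end{theorem}

We first compare $\E(H^k)$ with $\E(H)^k$. Fix $k\ge1$ and $i\in[n]$, and let $C$ be the set of trails of size $k$ with $c_0=i$. For $c\in C$, define
\[
\mu(c)=\E\Big(\prod_{r=1}^kP_{c_{r-1}c_r}\Big)
\qquad\text{and}\qquad
\nu(c)=\prod_{r=1}^k\E(P_{c_{r-1}c_r}).
\]
Because $P$ and $\E(P)$ are stochastic, $\mu$ and $\nu$ are probability distributions on $C$. Multiplying out the matrix powers gives
\[
\big(\E(H^k)-\E(H)^k\big)_{ij}=\sum_{c\in C:\,c_k=j}\alpha_{c_0}\cdots\alpha_{c_{k-1}}\big(\mu(c)-\nu(c)\big).
\]
Using $|s-t|=s+t-2\min\{s,t\}$, we obtain
\begin{equation}\label{eq:overlap}
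\sum_{j=1}^n\big|\big(\E(H^k)-\E(H)^k\big)_{ij}\big|
\le\ab^k\sum_{c\in C}|\mu(c)-\nu(c)|=2\ab^k(1-S),
\end{equation}
where $S=\sum_{c\in C}\min\{\mu(c),\nu(c)\}$. It remains to bound $S$ from below, and for this we may discard all trails that are not simple.

\begin{lemma}\label{lem:jensen}
Every simple trail $c\in C$ satisfies $\min\{\mu(c),\nu(c)\}\ge\big(p/(np+2)\big)^k$.
\end{lemma}

\begin{proof}
Let $F$ be the event that the $k$ distinct edges $c_0c_1,\dots,c_{k-1}c_k$ are present, so $\PP(F)=p^k$. The product defining $\mu(c)$ equals $\prod_{r=0}^{k-1}1/\deg(c_r)$ on $F$ and is zero otherwise. Conditioning on $F$ forces at most two edges at each node and does not affect the other edges, so $\E(\deg(c_r)\mid F)\le np+2$. The function $1/(y_1\cdots y_k)=\exp(-\sum_r\log y_r)$ is convex on $(0,\infty)^k$, being the exponential of a convex function. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
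\mu(c)=\PP(F)\,\E\Big(\prod_{r=0}^{k-1}\frac1{\deg(c_r)}\,\Big|\,F\Big)
\ge\frac{\PP(F)}{\prod_{r=0}^{k-1}\E(\deg(c_r)\mid F)}
\ge\Big(\frac p{np+2}\Big)^k.
\end{equation}
The case $k=1$, with an arbitrary starting node, reads $\E(P_{uv})\ge p/(np+2)$ for all $u\ne v$. Multiplying these inequalities along $c$ gives the bound for $\nu(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
If $k<n$, then $C$ contains $(n-1)\cdots(n-k)\ge(n-k)^k$ simple trails. Lemma~\ref{lem:jensen} and the inequality $(1-t)^k\ge1-kt$ for $t\in[0,1]$ give
\[
S\ge\Big(\frac{(n-k)p}{np+2}\Big)^k=\Big(1-\frac{kp+2}{np+2}\Big)^k\ge1-\frac{k(kp+2)}{np+2}\ge1-\frac{3k^2}{np}.
\]
If $k\ge n$, the last expression is negative, so it is still a lower bound for $S$. Since $i$ was arbitrary, \eqref{eq:overlap} shows that $\|\E(H^k)-\E(H)^k\|_*\le6k^2\ab^k/(np)$ for every $k\ge1$. Therefore
\[
\|\E(\phi(H))-\phi(\E(H))\|_*\le\sum_{k\ge1}|b_k|\,\|\E(H^k)-\E(H)^k\|_*\le\frac{6K_\phi}{np}.\qedhere
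\]
\end{proof}

\section{Other Norms and Other Random Graphs}\label{sec:ext}

Inequality \eqref{eq:overlap} holds for any distribution of $G$. So, exactly as in the last step above,
\begin{equation}\label{eq:principle}
S\ge1-\varepsilon k^2\ \text{ for all $i$ and $k$}
\quad\Longrightarrow\quad
\|\E(\phi(H))-\phi(\E(H))\|_*\le2\varepsilon K_\phi.
\end{equation}

\subsection{Directed Graphs and the $\ell_\rho$-norm}

In the directed model, independence takes the place of Jensen's inequality and gives a smaller error.

\begin{theorem}\label{thm:directed}
Under Assumption~\ref{ass}, let $G\sim\mathbb D(n,p)$ with $p\ge\log(n)/n$. Then we have $\|\E(\phi(H))-\phi(\E(H))\|_*\le8K_\phi/n$. Consequently, for every $\rho\in(1,\infty)$,
\[
\|\E(x(G,\infty))-\bar x(\infty)\|_\rho\le8K\,n^{1/\rho-1}\to0.
\]
\end{theorem}

\begin{proof}
A node has out-degree zero with probability $q=(1-p)^{n-1}\le e^{p-np}\le3/n$. By symmetry, $\E(P_{uv})=(1-q)/(n-1)$ for $u\ne v$. The rows of $P$ are independent and a simple trail uses each row at most once. Hence $\mu(c)=\nu(c)=((1-q)/(n-1))^k$ for every simple $c$, and for $k<n$ we get
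\[
S\ge(1-q)^k\Big(1-\frac kn\Big)^k\ge1-kq-\frac{k^2}n\ge1-\frac{4k^2}n.
\]
For $k\ge n$ the last expression is negative. Now apply \eqref{eq:principle}. The second claim follows by taking $\phi(z)=1/(1-z)$ and using $\|y\|_\rho\le n^{1/\rho}\|y\|_\infty$.
\end{proof}

\subsection{Undirected Graphs and the $\ell_\rho$-norm}

A walk on an undirected graph can return along the edge it has just crossed. The mean-field dynamics does not see this effect, which produces an error of order $1/(np)$ in every coordinate.

\begin{proposition}\label{prop:lower}
Let $G\sim\mathbb G(n,p)$, let $\alpha_i=\ab$ for all $i$, and let $x(0)$ have $\lfloor n/2\rfloor$ coordinates equal to one and the others equal to zero. Put $a=\ab^2(1-\ab)$. If $1/n\le p\le a/32$, then
\[
|\E(x_i(G,\infty))-\bar x_i(\infty)|\ge\frac a{48\,np}\qquad\text{for every } i\in[n].
\]
\end{proposition}

\begin{proof}
We have $\E(x(G,\infty))-\bar x(\infty)=\Delta x(0)$, where
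\[
\Delta=(1-\ab)\sum_{k\ge1}\ab^k\big(\E(P^k)-\E(P)^k\big).
\]
The rows of $\Delta$ sum to zero, and $\Delta$ is invariant under relabeling the nodes. So its diagonal entries have a common value $\gamma$, and its other entries equal $-\gamma/(n-1)$. With $m=\lfloor n/2\rfloor/n\in[1/3,1/2]$, it follows that
\[
|(\Delta x(0))_i|=|\gamma|\,\frac n{n-1}\,|x_i(0)-m|\ge\frac{|\gamma|}3.
\]
To estimate $\gamma$, let $q=(1-p)^{n-1}$. For $k\ge1$, each entry of $\E(P)^k$ is an average of entries of $\E(P)$, and so it is at most $q+1/(n-1)$. On the other hand, $(P^k)_{11}=1$ if node $1$ is isolated, so $\E((P^k)_{11})\ge q$. For $k=2$, conditioning on the edge $1j$ and using Jensen's inequality as in \eqref{eq:jensen} gives the better bound
\[
\E((P^2)_{11})=q+\sum_{j\ne1}\E(P_{1j}P_{j1})\ge q+\frac{(n-1)p}{(np+1)^2}\ge q+\frac1{8np},
\]
where we used $np\ge1$ and $n-1\ge n/2$. Summing over $k$,
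\[
\gamma\ge\frac a{8np}-\frac1{n-1}\ge\frac{a/8-2p}{np}\ge\frac a{16\,np}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:threshold}
Fix $\ab\in(0,1)$ and $\rho\in(1,\infty]$, with the convention $1/\infty=0$. Let $G\sim\mathbb G(n,p)$ with $p\ge1/n$. Then $\|\E(x(G,\infty))-\bar x(\infty)\|_\rho\to0$ for all choices of initial opinions and of weights $\alpha_i\in[0,\ab]$ if and only if $np\gg n^{1/\rho}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:opinions}, the error is at most $6Kn^{1/\rho}/(np)$, which proves sufficiency. If the condition fails, then $np\le Mn^{1/\rho}$ along a subsequence, for some constant $M$. Since $\rho>1$, we have $p\to0$ along this subsequence. Proposition~\ref{prop:lower} then eventually applies and gives an error of at least $an^{1/\rho}/(48np)\ge a/(48M)$.
\end{proof}

For example, when $p=\log(n)^3/n$ the approximation fails for every $\rho\in(1,\infty)$. Thus \cite[Theorem 5.5]{GSV} does not carry over to undirected graphs.

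\subsection{Non-homogeneous Random Graphs}

Finally, let the edges $uv$ appear independently with arbitrary probabilities $p_{uv}\in[0,1]$, in a directed or undirected graph. Write $d_u=\sum_{v\ne u}p_{uv}$ for the expected degree of $u$.

\begin{theorem}\label{thm:inhom}
Under Assumption~\ref{ass}, if $d=\min_ud_u>0$, then $\|\E(\phi(H))-\phi(\E(H))\|_*\le6K_\phi/d$.
\end{theorem}

\begin{proof}
In the proof of Lemma~\ref{lem:jensen} we now have $\PP(F)=\prod_{r=1}^kp_{c_{r-1}c_r}$ and, if this is positive, $\E(\deg(u)\mid F)\le d_u+2$. Hence every simple trail satisfies
\[
\min\{\mu(c),\nu(c)\}\ge\prod_{r=1}^kw_{c_{r-1}c_r},\qquad\text{where } w_{uv}=\frac{p_{uv}}{d_u+2}.
\]
If $U$ is a set of at most $k$ nodes containing $u$, then $\sum_{v\notin U}w_{uv}\ge(d_u-k)/(d_u+2)\ge1-3k/d$. When $3k<d$, we sum over $c_k,c_{k-1},\dots,c_1$ in turn, each time excluding the earlier nodes of the trail, and obtain $S\ge(1-3k/d)^k\ge1-3k^2/d$. When $3k\ge d$, the last expression is at most zero. Now apply \eqref{eq:principle}.
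\end{proof}

\section{Final Remarks}

Connectivity plays no role in the $\ell_\infty$-approximation of expected opinions. The theorem holds even when the graph has many isolated nodes, provided that the expected degrees grow, because a short walk from any given node is unlikely to repeat a node.

Independence of the edges enters Lemma~\ref{lem:jensen} only to compute the probability of a path and the expected degrees given that path. In geometric random graphs, another direction proposed in \cite{GSV}, consecutive edges of a path can be strongly informative about the rest of the graph, and these two quantities would need their own estimates. We leave this case open.

{\small
\begin{thebibliography}{10}

\bibitem{AO}
{\sc Andreou, P., and Olvera-Cravioto, M.}
\newblock Opinion dynamics on non-sparse networks with community structure.
\newblock arXiv:2401.04598 (2024).

\bibitem{BS}
{\sc Ben-Hamou, A., and Salez, J.}
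\newblock Cutoff for non-backtracking random walks on sparse random graphs.
\newblock {\em Annals of Probability 45}, 3 (2017), 1752--1770.

\bibitem{BCS}
{\sc Bordenave, C., Caputo, P., and Salez, J.}
\newblock Random walk on sparse random digraphs.
\newblock {\em Probability Theory and Related Fields 170\/} (2018), 933--960. arXiv:1508.06600.

\bibitem{CS}
{\sc Chao, M.~T., and Strawderman, W.~E.}
\newblock Negative moments of positive random variables.
\newblock {\em Journal of the American Statistical Association 67}, 338 (1972), 429--431.

\bibitem{DeGroot}
{\sc DeGroot, M.~H.}
\newblock Reaching a consensus.
\newblock {\em Journal of the American Statistical Association 69}, 345 (1974), 118--121.

\bibitem{FJ}
{\sc Friedkin, N.~E., and Johnsen, E.~C.}
\newblock Social influence networks and opinion change.
\newblock {\em Advances in Group Processes 16\/} (1999), 1--29.

\bibitem{GS}
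{\sc Ghaderi, J., and Srikant, R.}
\newblock Opinion dynamics in social networks with stubborn agents: equilibrium and convergence rate.
\newblock {\em Automatica 50}, 12 (2014), 3209--3215.

\bibitem{GSV}
{\sc Guti\'errez-Ram\'irez, J., Salas, D., and Verdugo, V.}
\newblock Mean-field concentration of opinion dynamics in random graphs.
\newblock arXiv:2412.03207 (2024).

\bibitem{LL}
{\sc Li, W., and Lunde, R.}
\newblock Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons.
\newblock arXiv:2610.40630 (2026).

\bibitem{WXJ}
{\sc Wang, L., Xing, Y., and Johansson, K.~H.}
\newblock On final opinions of the Friedkin-Johnsen model over random graphs with partially stubborn community.
\newblock arXiv:2409.05063 (2024).

\bibitem{XJ}
{\sc Xing, Y., and Johansson, K.~H.}
\newblock Concentration in gossip opinion dynamics over random graphs.
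\newblock {\em SIAM Journal on Control and Optimization 62}, 3 (2024), 1521--1545.

\end{thebibliography}
}

\end{document}
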